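\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{zproof}{\begin{proof}}{\hfill$\Box$\end{proof}}
\newcommand{\infest}{\mathbin{|\kern -.47em\sim}}
\newcommand{\only}{\mathrm{only}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Uniform Interpolation in Answer Set Programming: Quasi-Polynomial Lower Bounds for Programs with Short Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Uniform interpolation, or forgetting, removes the private atoms of a logic program and preserves exactly its consequences over the public ones. In equilibrium logic an interpolant can always be written as a program, provided that negation may occur in rule heads. Here we study how large this program must be, using no assumption from complexity theory. We show that there are normal programs of polynomial size, with $n$ public and polylogarithmically many private atoms, whose smallest interpolants have $n^{\Theta(\log n/\log\log n)}$ rules when each head may contain up to $n^{1-\varepsilon}$ unnegated atoms. We also determine how the size for these programs depends on the length of heads, up to a polynomial. For other members of the same family, non-disjunctive interpolants with choice rules need superpolynomial size even if they may use $n^{o(1)}$ auxiliary atoms. The hard programs contain a randomly chosen table and are not explicit.
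\end{abstract}

\section{Introduction}

A typical answer set program has public atoms, which describe a solution, and private atoms, which help to check it. Modular reasoning calls for a way to dispose of the private ones. In logic this is the problem of \emph{uniform interpolation}, and in Answer Set Programming (ASP) it is studied under the name of \emph{forgetting}~\cite{EW08,GKL23}. Gabbay, Pearce and Valverde~\cite{GPV10,GPV11} brought the two subjects together within equilibrium logic. They obtained uniform interpolants for disjunctive programs and a restricted query language, and asked what happens when negation is admitted in rule heads. Their interpolants are built by listing equilibrium models, and may therefore be very large. If an interpolant is to replace the program it came from, we need to know whether a small one can be found.

Let us make the question precise. Write $\Pi\infest\varphi$ if $\varphi$ is true in every equilibrium model of $\Pi$, and let $V$ be the set of public atoms. We look for a program $\Gamma$ such that
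\begin{equation}\label{eq:ui}
\Pi\infest\varphi\quad\Leftrightarrow\quad\Gamma\infest\varphi
\qquad\text{for every formula $\varphi$ over $V$.}
\end{equation}
Ideally $\Gamma$ uses only atoms of $V$. Failing that, it should use few others.

With negation in the head such a $\Gamma$ always exists. The usual way to argue that it cannot be small is to show that otherwise some complexity classes would collapse. This method needs an unproved assumption, and it gives no information when the projected answer sets are easy to recognise. A direct argument faces a different obstacle. A program can use its \emph{public} atoms as working memory, since the order in which they are derived may record a computation. For example, we shall see that a small program without auxiliary atoms defines the sets of odd cardinality, although the contrary has been claimed~\cite{SZ14}.

Our method shows that this memory is expensive to read. We take the answer sets to be very sparse, so that a rule with many atoms in its positive body is almost never applicable. Two random restrictions then leave a subprogram that has a short description and still produces many correct answer sets. If $\Pi$ consults a random table, no such subprogram can exist.

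\subsection{Scope of the paper}

We consider finite, ground programs. For all sufficiently large integers $b\geq t$ we define a normal program without positive cycles, with $n=b^{t+O(1)}$ public atoms, $b^{O(1)}$ private atoms and at most $3n$ rules. It depends on a table with $Q=b^t$ entries. For a suitable table we prove the following about the programs $\Gamma$ that satisfy (\ref{eq:ui}). Negation in the head is allowed throughout, and only unnegated atoms count towards the length of a head.
\begin{enumerate}
\item If heads have length at most $h\leq Q/2$, then $(Q/h)^{\Omega(t)}$ rules are necessary, even with $(\log Q)/1000$ auxiliary atoms, and $O(n^4(Q/h)^t)$ rules are sufficient with none. For $b=t$ and $h\leq n^{1-\varepsilon}$ the smallest size is thus $n^{\Theta(\log n/\log\log n)}$.
\item If $\Gamma$ is non-disjunctive, then $n^{\Omega(t)}$ rules are necessary even with $b$ auxiliary atoms. So for non-disjunctive programs there is no polynomial-size way to reduce the number of private atoms to $n^{o(1)}$.
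\end{enumerate}
The same answer sets are defined by a classical formula of polynomial length. They are also defined by disjunctive programs of polynomial size, using either long heads or $O(\log n)$ auxiliary atoms. Hence our results give unconditional separations between these languages. They give no lower bound for interpolants that are arbitrary formulas or have unrestricted heads.

\section{Logical Preliminaries}

Logarithms are to base 2. We write $V(\Pi)$ for the set of atoms of a program $\Pi$ and $|\Pi|$ for its number of rules. Our lower bounds count rules, so they also hold for total length.

\subsection{Programs and Equilibrium Models}

A \emph{rule} $r$ is a formula
\begin{equation}\label{eq:rule}
\bigwedge_{a\in B(r)}a\;\land\bigwedge_{a\in D(r)}\neg\neg a\;\land\bigwedge_{a\in N(r)}\neg a\;\;\to\bigvee_{a\in K(r)}a ,
\end{equation}
where $B(r)$, $D(r)$, $N(r)$ and $K(r)$ are finite sets of atoms and the empty disjunction is $\bot$. We call $K(r)$ the \emph{head} of $r$. A \emph{program} is a finite set of rules. In the logic $\mathbf{HT}$ of here-and-there, a disjunct $\neg a$ in the consequent is interchangeable with a conjunct $\neg\neg a$ in the antecedent. So (\ref{eq:rule}) covers negation in the head, and in particular choice rules. Every finite theory is $\mathbf{HT}$-equivalent to a program~\cite{CF07}. A program is \emph{non-disjunctive} if each head has at most one atom, and \emph{normal} if in addition each $D(r)$ is empty.

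For sets of atoms $H\subseteq T$, say that $\langle H,T\rangle$ \emph{violates} $r$ if
\[
D(r)\subseteq T,\qquad N(r)\cap T=\emptyset,\qquad B(r)\subseteq H,\qquad K(r)\cap H=\emptyset .
\]
Thus $T$ is a classical model of $\Pi$ iff $\langle T,T\rangle$ violates no rule of $\Pi$.

\begin{definition}
A classical model $T$ of $\Pi$ is an \emph{answer set} of $\Pi$ if, for every $H\subsetneq T$, the pair $\langle H,T\rangle$ violates some rule of $\Pi$.
\end{definition}

The equilibrium models of $\Pi$ are the pairs $\langle T,T\rangle$ with $T$ an answer set~\cite{LPV01,Pe06}. If $\Pi$ is non-disjunctive, a classical model $T$ is an answer set iff it has a \emph{derivation}. This is an enumeration of $T$ in which each atom is the head of a rule $r$ such that $D(r)\subseteq T$, $N(r)\cap T=\emptyset$ and all atoms of $B(r)$ come earlier.

\subsection{Uniform Interpolants}

We read $\Pi\infest\varphi$ as truth in all answer sets, so that atoms outside $V(\Pi)$ are false.

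\begin{definition}
Let $A$ be disjoint from $V$. A program $\Gamma$ is a \emph{uniform interpolant for $(\Pi,V)$ with auxiliary atoms $A$} if $V(\Gamma)\subseteq V\cup A$ and (\ref{eq:ui}) holds. When $A$ is not mentioned, it is empty.
\end{definition}

We ask for both directions of (\ref{eq:ui}) and for all queries over $V$. This is stronger than the notion in~\cite{GPV10}, where the queries are conjunctions of literals. It corresponds to the requirement on forgetting known as consequence persistence~\cite{GKL23}, as the following standard fact shows.

\begin{proposition}\label{prop:proj}
Condition (\ref{eq:ui}) holds iff the answer sets of $\Pi$ and of $\Gamma$ have the same projections onto $V$. A non-disjunctive uniform interpolant always exists, and every uniform interpolant $\Gamma$ without auxiliary atoms satisfies $\Pi\infest\Gamma$.
\end{proposition}
\begin{zproof}
Equal projections give equal consequences over $V$. For the converse, let $\delta_M$ be the conjunction of literals that describes $M\subseteq V$. A program entails $\neg\delta_M$ iff $M$ is not the projection of one of its answer sets. To obtain an interpolant, take the rules $\neg\neg a\to a$ for $a\in V$, and $\delta_M\to\bot$ for each $M$ that is not a projection. Finally, if $V(\Gamma)\subseteq V$ then the conjunction of $\Gamma$ is itself a query, and $\Gamma\infest\Gamma$.
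\end{zproof}

\subsection{Random Restrictions}

A \emph{subcube} $C$ of $\{0,1\}^k$ is obtained by fixing some coordinates and leaving the others \emph{free}. The \emph{density} of $R\subseteq C$ in $C$ is $|R|/|C|$. To draw a \emph{$p$-random subcube}, choose $y\in\{0,1\}^k$ uniformly, make each coordinate free independently with probability $p$, and fix the rest as in $y$. Conditional on the resulting subcube $C$, the point $y$ is uniform in $C$. We use H\aa stad's switching lemma in its decision tree form; see also~\cite[Ch.~4]{OD14}.

\begin{proposition}[\cite{Ha86}]\label{prop:switch}
Let $\varphi$ be a formula in conjunctive normal form with at most $w$ literals per clause, and let $C$ be a $p$-random subcube. The probability that the restriction of $\varphi$ to $C$ has no decision tree of depth less than $d$ is at most $(5pw)^d$.
\end{proposition}

\section{A Family of Programs}

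From now on $b\geq t\geq t_0$ are integers, where $t_0$ is an absolute constant large enough for the estimates below. Set
\[
Q=b^t,\qquad L=b^3,\qquad m=b^8,\qquad \kappa=1/1000,\qquad u=\lceil\kappa t\rceil .
\]
The set $V$ of public atoms is divided into \emph{blocks} $V(i,j,l,\sigma)$, where $1\leq i\leq L$, $1\leq j\leq t$, $1\leq l\leq m$ and $\sigma\in\Z_b$. The blocks with first index $i$ form the $i$th \emph{copy}. Each block has $Q$ atoms of \emph{colour} 0 and $Q$ atoms of colour 1. The numbers of blocks and of public atoms are
\[
k=tb^{12}\leq b^{13}\qquad\text{and}\qquad n=2Qk,\qquad\text{so that}\qquad Q\leq n\leq b^{t+14}\leq Q^2 .
\]

A \emph{transversal} is a set $M\subseteq V$ with exactly one atom in each block. Its colours form a vector $y\in\{0,1\}^k$. Write $y_{ijl}$ for the coordinate that belongs to $V(i,j,l,0)$, and put
\[
z_{ijl}(y)=(y_{ij1}+\dots+y_{ijl})\bmod b,\qquad
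z^i(y)=\bigl(z_{i1m}(y),\dots,z_{itm}(y)\bigr)\in\Z_b^t .
\]
So each copy drives $t$ counters modulo $b$. The blocks with $\sigma\neq0$ are not counted; they will serve as memory in Section~\ref{sec:upper}. For a \emph{table} $g\colon\Z_b^t\to\{0,1\}$ let
\[
P_g=\{\,y\in\{0,1\}^k : g(z^i(y))=1\text{ for all }i\,\}.
\]

If $J$ is a non-empty subset of a block, let $\only(J)$ be the conjunction of the literals $\neg a$ for the atoms $a$ of that block outside $J$. We write $\only(a)$ for $\only(\{a\})$. The program $\Pi_g$ has private atoms $c_{i,j,l,\sigma}$, for $0\leq l\leq m$, and the rules
\[
\begin{array}{ll}
\only(a)\to a & \text{for }a\in V,\\[2pt]
c_{i,j,0,0} & \text{for all }i,j,\\[2pt]
c_{i,j,l-1,\sigma}\land a\to c_{i,j,l,\sigma+e} & \text{for }a\in V(i,j,l,0)\text{ of colour }e,\\[2pt]
c_{i,1,m,z_1}\land\dots\land c_{i,t,m,z_t}\to\bot\qquad & \text{for all $i$ and all $z$ with }g(z)=0 .
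\end{array}
\]
This is a normal program without positive cycles. It has at most $3n$ rules and at most $b^{14}$ private atoms. The first line chooses a transversal, the next two compute the counters, and the last consults the table. Hence \emph{the projections of its answer sets onto $V$ are the transversals whose colour vector lies in $P_g$}.

We now choose the table so that $P_g$ has no large part of a certain simple form. Let $\hat U=\{1,\dots,k\}\times\{0,1\}$, and let $A_0$ be a fixed set of $b^2$ further symbols. For $y\in\{0,1\}^k$ put $M_y=\{(\beta,y_\beta):1\leq\beta\leq k\}$.

\begin{definition}
A \emph{short description} consists of a subcube $C'$, a set $S\subseteq A_0$ and a set of at most $b^{464u}$ triples $(\chi,B,K)$, where $\chi$ is a conjunction of literals in the coordinates of $y$ and $B,K\subseteq\hat U\cup A_0$. It describes the set of those $y\in C'$ such that for every $H\subsetneq M_y\cup S$ there is a triple with $\chi(y)$ true, $B\subseteq H$ and $K\cap H=\emptyset$.
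\end{definition}

\begin{lemma}\label{lem:table}
There is a table $g$ such that $|P_g|\geq 2^{k-L}$ and such that every $R\subseteq P_g$ with a short description satisfies $|z^i(R)|<Q^{3/4}$ for all $i$.
\end{lemma}
\begin{zproof}
A triple is given by $6k+2b^2<7b^{13}$ bits. There are $3^k$ subcubes and $2^{b^2}$ sets $S$. So the number of sets $z^i(R)$, as $R$ ranges over the sets with a short description and $i$ over the copies, is at most
\[
L\cdot 3^k\cdot 2^{b^2}\cdot 2^{7b^{464u+13}}\;\leq\;2^{b^{464u+14}}\;\leq\;2^{\sqrt Q},
\]
since $464u+14\leq t/2$. This collection of sets does not depend on $g$. A uniformly random table is constant on a given set of size at least $Q^{3/4}$ with probability at most $2^{1-Q^{3/4}}$. Hence some table $g$ is non-constant on every member of the collection of size at least $Q^{3/4}$, and the same is then true of $1-g$. For one of these two tables, which we call $g$, a uniform $y$ satisfies $g(z^1(y))=1$ with probability at least $1/2$. The vectors $z^i(y)$ are independent and identically distributed, so $|P_g|\geq2^{k-L}$. If $R\subseteq P_g$, then $g$ is constant on $z^i(R)$, which gives the second claim.
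\end{zproof}

We fix such a table for the rest of the paper.

\section{Lower Bounds for Uniform Interpolants}

We shall treat two kinds of interpolant together. In both, $A$ is the set of auxiliary atoms of $\Gamma$.
\begin{description}
\item[(I)] $\Gamma$ is non-disjunctive and $|A|\leq b$. In this case we set $h=1$.
\item[(II)] $|A|\leq\kappa\log Q$, and $h$ is an integer with $1\leq h\leq Q/2$ such that at most $Q^\kappa$ different heads in $\Gamma$ have more than $h$ atoms.
\end{description}
A head with more than $h$ atoms will be called \emph{long}. For the next three lemmas, suppose that $\Gamma$ is a uniform interpolant for $(\Pi_g,V)$ of one of these kinds and that
\begin{equation}\label{eq:small}
|\Gamma|<(Q/h)^u .
\end{equation}
Then $|\Gamma|\leq2^{b^3}$. Also $|A|\leq b^2$, so we may assume $A\subseteq A_0$.

The first restriction makes positive bodies and heads small.

\begin{lemma}\label{lem:thin}
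There is a set $U\subseteq V$, with one atom of each colour in each block, such that for every $r\in\Gamma$: if $B(r)\cap V\subseteq U$ then $|B(r)\cap V|\leq u$, and if $K(r)$ is not long then $|K(r)\cap U|\leq u$.
\end{lemma}
\begin{zproof}
Choose the $2k$ atoms of $U$ uniformly and independently. Any $u+1$ given atoms all belong to $U$ with probability at most $Q^{-(u+1)}$. So a given rule fails one of the two conditions with probability at most $2(h/Q)^{u+1}$. By (\ref{eq:small}), the probability that some rule fails is less than $2h/Q\leq1$.
\end{zproof}

Identify $U$ with $\hat U$, so that $M_y$ is the transversal inside $U$ with colour vector $y$. By Proposition~\ref{prop:proj},
\begin{equation}\label{eq:accept}
y\in P_g\quad\Leftrightarrow\quad M_y\cup S\text{ is an answer set of $\Gamma$ for some }S\subseteq A .
\end{equation}
Discard every rule that is violated by no pair of the form $\langle H,M_y\cup S\rangle$. This does not affect (\ref{eq:accept}). Each remaining rule $r$ has $B(r)\cup D(r)\subseteq U\cup A$, and the conditions
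\[
\begin{array}{l}
\chi_r(y):\quad D(r)\cap V\subseteq M_y\ \text{ and }\ N(r)\cap M_y=\emptyset,\\[2pt]
\psi_r(y):\quad \chi_r(y),\ \ B(r)\cap V\subseteq M_y\ \text{ and }\ K(r)\cap M_y=\emptyset
\end{array}
\]
are conjunctions of literals in the coordinates of $y$.

Next we deal with the auxiliary atoms. Let $\pi$ be a list of distinct atoms of $A$, and let $S_\pi$ be the set of its members. A rule $r$ \emph{fits} $\pi$ if $(B(r)\cup D(r))\cap A\subseteq S_\pi$ and $N(r)\cap S_\pi=\emptyset$. The \emph{core} of such a rule is the pair $(B,K)$ defined as follows. We put $K=K(r)\cap(U\cup A)$. In case (II), $B=B(r)$. In case (I), $B$ consists of $B(r)$ and all atoms that precede some member of $B(r)$ in $\pi$. A set $H$ \emph{violates} the core if $B\subseteq H$ and $K\cap H=\emptyset$.

\begin{lemma}\label{lem:core}
For each list $\pi$, the rules that fit $\pi$ have at most $b^{30u}$ different cores. Moreover, for each $y\in P_g$ there are a list $\pi_y$ and a set $W_y$ of at most $b^{30u}$ rules fitting $\pi_y$ such that:
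\begin{enumerate}
\item $T_y=M_y\cup S_{\pi_y}$ is a classical model of $\Gamma$;
\item $\chi_r(y)$ is true for each $r\in W_y$;
\item every $H\subsetneq T_y$ violates the core of some rule in $W_y$.
\end{enumerate}
\end{lemma}
\begin{zproof}
By Lemma~\ref{lem:thin}, each of $B\cap U$ and $K\cap U$ takes at most $(2k+1)^u+Q^\kappa\leq b^{14u}$ values. In case (I), $B\cap A$ is an initial segment of $\pi$ and $K\cap A$ has at most one member, which leaves at most $(b+1)^2\leq b^{2u}$ possibilities for these two sets. In case (II) there are at most $4^{|A|}\leq Q^{2\kappa}\leq b^{2u}$ possibilities. This proves the first claim.

Let $y\in P_g$, and take an answer set $T_y=M_y\cup S$ as in (\ref{eq:accept}). In case (II), let $\pi_y$ list $S$ in any order. For $H\subsetneq T_y$, the pair $\langle H,T_y\rangle$ violates some rule $r$. This rule fits $\pi_y$, $\chi_r(y)$ is true, and $H$ violates its core.

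In case (I), fix a derivation of $T_y$ and let $\pi_y$ list $S$ in the order of this derivation. For $H\subsetneq T_y$, let $r$ be the rule that derives the first atom not in $H$. Then $r$ fits $\pi_y$ and $\chi_r(y)$ is true. The atoms of $B(r)$ come earlier in the derivation, and so do their predecessors in $\pi_y$. They all lie in $H$, so again $H$ violates the core of $r$.

In both cases we obtain $W_y$ by keeping one of the rules just found for each core.
\end{zproof}

The second restriction shortens the conditions $\chi_r$. We cannot shorten all of them at once, but for each $y$ we only need those in $W_y$.

\begin{lemma}\label{lem:cover}
There are a subcube $C$ and a set $R\subseteq C\cap P_g$ such that $R$ has a short description, $R$ has density at least $2^{-5L}$ in $C$, and for all $i,j$ at least $b^2$ of the coordinates $y_{ij1},\dots,y_{ijm}$ are free in $C$.
\end{lemma}
\begin{zproof}
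Set $w=b^4$ and $p=b^{-5}$. For $S\subseteq A$, the set $M_y\cup S$ is a classical model of $\Gamma$ iff $\psi_r(y)$ is false for every rule $r$ with $(B(r)\cup D(r))\cap A\subseteq S$ and $(N(r)\cup K(r))\cap S=\emptyset$. Let $\varphi_S$ be the conjunction of the clauses $\neg\psi_r$, taken over those of these rules for which $\psi_r$ has at most $w$ literals.

Draw a $p$-random subcube $C$ together with its point $y$, and consider four events.
\begin{description}
\item[$E_1$:] Some $\chi_r$ or $\psi_r$ with more than $w$ literals is satisfiable in $C$. Each literal escapes being fixed to false with probability $(1+p)/2\leq3/4$. So $\Pr[E_1]\leq2|\Gamma|(3/4)^w\leq2^{-L}/10$.
\item[$E_2$:] For some $S\subseteq A$, the restriction of $\varphi_S$ to $C$ has no decision tree of depth less than $2L$. By Proposition~\ref{prop:switch}, $\Pr[E_2]\leq2^{b^2}(5/b)^{2L}\leq2^{-L}/10$.
\item[$E_3$:] For some $i,j$, fewer than $b^2$ of $y_{ij1},\dots,y_{ijm}$ are free. The expected number is $pm=b^3$, so Chernoff's inequality gives $\Pr[E_3]\leq Lt\exp(-b^3/8)\leq1/10$. This event is independent of $y$.
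\item[$E_4$:] We have $y\in P_g$, and for some $r\in W_y$ the conjunction $\chi_r$ has at most $w$ literals, of which at least $31u$ are on free coordinates. Conditional on any $y\in P_g$, this has probability at most $b^{30u}(pw)^{31u}=b^{-u}\leq1/10$.
\end{description}
Call $y$ \emph{good} for $C$ if $y\in P_g$ and none of these events occurs. By Lemma~\ref{lem:table}, this happens with probability at least
\[
\tfrac{8}{10}\Pr[y\in P_g]-\tfrac{2}{10}\,2^{-L}\;\geq\;2^{-L-1}.
\]
So we can fix a subcube $C$ in which the good points have density at least $2^{-L-1}$. The events $E_1$, $E_2$ and $E_3$ depend only on $C$, and none of them holds for this $C$. In particular, for $y\in C$ the set $M_y\cup S$ is a classical model of $\Gamma$ iff $\varphi_S(y)$ is true. For each $S$, fix a decision tree of depth less than $2L$ for $\varphi_S$ on $C$. We regard its leaves as subcubes of $C$.

Take a list $\pi$ and an accepting leaf $C'$ of the tree for $S_\pi$. Consider the rules $r$ that fit $\pi$ and for which $\chi_r$ is satisfiable in $C$ and has fewer than $31u$ literals on the free coordinates of $C$. For each of them form the triple $(\chi,B,K)$, where $\chi$ is the conjunction of those literals and $(B,K)$ is the core. On $C$, the conditions $\chi$ and $\chi_r$ agree. The number of different triples is at most
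\[
(2k+1)^{31u}\cdot b^{30u}\leq b^{464u}.
\]
Together with $C'$ and $S_\pi$ they form a short description. Let $R(\pi,C')$ be the set described.

We claim that $R(\pi,C')\subseteq P_g$. Let $y\in R(\pi,C')$ and $T=M_y\cup S_\pi$. As $C'$ is an accepting leaf, $T$ is a classical model of $\Gamma$. Each $H\subsetneq T$ violates the core of a rule $r$ that fits $\pi$ and has $\chi_r(y)$ true. The first component of the core contains $B(r)$, so $\langle H,T\rangle$ violates $r$. Thus $T$ is an answer set, and $y\in P_g$ by (\ref{eq:accept}).

On the other hand, every good point $y$ lies in one of these sets. Take $\pi=\pi_y$. By Lemma~\ref{lem:core}(1), $y$ lies in an accepting leaf $C'$. Let $r\in W_y$. Since $\chi_r(y)$ is true and $E_1$ fails, $\chi_r$ has at most $w$ literals. Since $E_4$ fails, fewer than $31u$ of them are on free coordinates. So $r$ contributes a triple, and $y\in R(\pi,C')$ by Lemma~\ref{lem:core}(3).

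There are at most $(b^2+1)^{b^2}2^{2L}\leq2^{3L}$ pairs $(\pi,C')$. One of the sets $R(\pi,C')$ therefore has density at least $2^{-4L-1}\geq2^{-5L}$ in $C$.
\end{zproof}

The loss in density is exponential in $L$, but it is shared among $L$ copies. This is why so many auxiliary atoms can be tolerated in case (I).

\begin{theorem}[Size of uniform interpolants]\label{thm:main}
Let $b\geq t\geq t_0$ and $Q=b^t$, and let $g$ be as in Lemma~\ref{lem:table}. Let $\Gamma$ be a uniform interpolant for $(\Pi_g,V)$ with auxiliary atoms $A$.
\begin{enumerate}
\item If $\Gamma$ is non-disjunctive and $|A|\leq b$, then $|\Gamma|\geq Q^{t/1000}$.
\item Let $1\leq h\leq Q/2$ be an integer. If $|A|\leq(\log Q)/1000$ and at most $Q^{1/1000}$ different heads in $\Gamma$ have more than $h$ atoms, then $|\Gamma|\geq(Q/h)^{t/1000}$.
\end{enumerate}
\end{theorem}
\begin{zproof}
Otherwise (\ref{eq:small}) holds, and we may take $C$ and $R$ from Lemma~\ref{lem:cover}. Write $C=C_1\times\dots\times C_L$ according to the copies, and let $R_i$ be the projection of $R$ onto $C_i$. Since $R\subseteq R_1\times\dots\times R_L$, some $R_i$ has density at least $1/32$ in $C_i$.

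Let $y$ be uniform in $C$. The $t$ components of $z^i(y)$ are independent, and each is a constant plus a sum of at least $b^2$ fair bits, reduced modulo $b$. Such a sum has a unimodal distribution and takes each value with probability at most $1/b$. In any residue class, every value except at most two near the mode has probability at most the average over the $b$ consecutive values that start from it and run towards the mode. These intervals are disjoint, so the class has probability at most $3/b$. Hence $z^i(y)$ takes each value with probability at most $(3/b)^t$. As $z^i$ depends only on the $i$th copy,
\[
|z^i(R)|\;\geq\;\tfrac1{32}\,(b/3)^t\;\geq\;Q^{3/4}.
\]
But $R\subseteq P_g$ has a short description, and this contradicts Lemma~\ref{lem:table}.
\end{zproof}

\begin{corollary}\label{cor:quasi}
For infinitely many $n$ there is a normal program with at most $3n$ rules, $n$ public atoms and at most $(\log n)^{14}$ private atoms, with the following property. For each fixed $\varepsilon\in(0,1)$, its uniform interpolants with heads of at most $n^{1-\varepsilon}$ atoms have $n^{\Omega(\log n/\log\log n)}$ rules.
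\end{corollary}
\begin{zproof}
Take $b=t$. Then $t=\Theta(\log n/\log\log n)$ and $Q=n^{1-o(1)}$. Apply the second part of Theorem~\ref{thm:main} with $h=\lfloor n^{1-\varepsilon}\rfloor$, so that $Q/h\geq n^{\varepsilon/2}$ for large $t$.
\end{zproof}

\begin{corollary}\label{cor:aux}
Let $\alpha(n)=n^{o(1)}$. For infinitely many $n$ there is a normal program with at most $3n$ rules and $n$ public atoms whose non-disjunctive uniform interpolants with at most $\alpha(n)$ auxiliary atoms have $n^{\omega(1)}$ rules.
\end{corollary}
\begin{zproof}
For each $t\geq t_0$, choose $b\geq t$ so large that $\alpha(n)\leq n^{1/(t+14)}\leq b$. The first part of Theorem~\ref{thm:main} gives at least $Q^{t/1000}\geq n^{t/2000}$ rules.
\end{zproof}

These bounds apply to every forgetting operator that preserves the projected answer sets of $\Pi_g$ and returns a program of the stated kind, however it is computed.

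\section{Upper Bounds and Succinctness}\label{sec:upper}

We now show that both bounds of Theorem~\ref{thm:main} are optimal for $\Pi_g$, up to a polynomial. The constructions keep the counters in public atoms.

\begin{proposition}\label{prop:upper}
For every integer $h$ with $1\leq h\leq Q$, there is a uniform interpolant for $(\Pi_g,V)$ with $O(n^4(Q/h)^t)$ rules, heads of at most $h$ atoms, no auxiliary atoms and no double negation.
\end{proposition}
\begin{zproof}
Begin with $O(n^2)$ constraints saying that each block has exactly one true atom. All further rules will be classically true in every transversal, so the classical models are the transversals. Let $M$ be one, with colour vector $y$. The atom of $M$ in $V(i,j,l,z_{ijl}(y))$ is called the \emph{marker} of counter $(i,j)$ at step $l$. Write $[y_{ijl}=e]$ for $\only(J)$, where $J$ is the set of atoms of colour $e$ in $V(i,j,l,0)$.

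\emph{Case (i): $h<t$.} Take the normal rules
\begin{align}
&[y_{ij1}=e]\land\only(a)\to a, \label{r:p1}\\
&[y_{ijl}=e]\land a'\land\only(a)\to a, \label{r:p2}\\
&a_1\land\dots\land a_t\land\only(a)\to a. \label{r:p3}
\end{align}
In (\ref{r:p1}), $a\in V(i,j,1,e)$. In (\ref{r:p2}), $l>1$, $a'\in V(i,j,l-1,\sigma)$ and $a\in V(i,j,l,\sigma+e)$. In (\ref{r:p3}), $a_j\in V(i,j,m,z_j)$ for a vector $z$ with $g(z)=1$, and $a$ is any atom of copy $i$.

Relative to $M$, rules (\ref{r:p1}) and (\ref{r:p2}) derive exactly the markers. If $g(z^i(y))=1$, rule (\ref{r:p3}) then derives the other atoms of $M$ in copy $i$. If $g(z^i(y))=0$, those atoms are never derived. So $M$ is an answer set iff $y\in P_g$. The number of rules (\ref{r:p3}) is at most
\[
nQ(2Q)^t\leq nQ(2t)^t(Q/h)^t\leq n^4(Q/h)^t .
\]

\emph{Case (ii): $h\geq t$.} Cut each block $V(i,j,m,\sigma)$ into at most $5tQ/h$ pieces of at most $h/t$ atoms. Take the rules
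\begin{align}
&[y_{ij1}=e]\land a\land\only(a')\to a', \label{r:d1}\\
&[y_{ijl}=e]\land a\land\only(a')\to a', \label{r:d2}\\
&\only(J_1)\land\dots\land\only(J_t)\to\textstyle\bigvee(J_1\cup\dots\cup J_t). \label{r:d3}
\end{align}
In (\ref{r:d1}), $a\in V(i,j,1,e)$ and $a'$ is any atom of copy $i$. In (\ref{r:d2}), $l$, $a$ and $a'$ are as in (\ref{r:p2}). In (\ref{r:d3}), $J_j$ is a piece of $V(i,j,m,z_j)$ for a vector $z$ with $g(z)=1$.

Suppose that $H\subsetneq M$ and that $\langle H,M\rangle$ violates no rule. Let copy $i$ contain an atom of $M\smallsetminus H$. By (\ref{r:d1}), $H$ contains no marker of copy $i$ at step 1. By (\ref{r:d2}) and induction, it contains no marker of copy $i$ at all. So $g(z^i(y))=0$, since otherwise the instance of (\ref{r:d3}) whose pieces contain the final markers would be violated.

Conversely, suppose that $g(z^i(y))=0$, and let $H$ be $M$ without the markers of copy $i$. Only rules of that copy could be violated by $\langle H,M\rangle$. Rule (\ref{r:d1}) is not, since its positive body would have to be a marker. Rule (\ref{r:d2}) is not, since when $y_{ijl}=e$ and $a,a'\in M$, the atom $a$ is a marker iff $a'$ is. For (\ref{r:d3}) we have $z\neq z^i(y)$, so some $J_j$ contains an atom of $M$ that is not a marker whenever the body holds. Hence $M$ is again an answer set iff $y\in P_g$. The number of rules (\ref{r:d3}) is at most $LQ(5tQ/h)^t\leq n^3(Q/h)^t$.

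In both cases the remaining rules number $O(n^2)$.
\end{zproof}

In particular, the size in Corollary~\ref{cor:quasi} is $n^{\Theta(\log n/\log\log n)}$.

\subsection{Extending the language of interpolants}

The second part of Theorem~\ref{thm:main} allows only logarithmically many auxiliary atoms. For $\Pi_g$ this cannot be improved beyond a constant factor.

\begin{proposition}\label{prop:easy}
The projected answer sets of $\Pi_g$ are defined by each of the following, with total length $n^{O(1)}$:
\begin{enumerate}
\item a classical formula over $V$, through its models;
\item a program over $V$ without double negation;
\item a program without double negation that has $O(\log n)$ auxiliary atoms and heads of at most two atoms.
\end{enumerate}
\end{proposition}
\begin{zproof}
(1) The condition $z_{ijm}(y)=\sigma$ is a symmetric function of $m$ bits, so it has a formula of polynomial length~\cite{We87}. In a transversal each bit is a disjunction of atoms. Combine these formulas according to the table, and add the conditions for being a transversal.

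(2) Take $h=Q$ in Proposition~\ref{prop:upper}.

(3) We use the saturation technique of~\cite{EG95}. Let $\lambda=\lceil\log(LQ)\rceil$, and let each $x\in\{0,1\}^\lambda$ encode a pair $(i,z)$, in such a way that every pair has a code. Take new atoms $s$ and $d_{\nu,0},d_{\nu,1}$ for $1\leq\nu\leq\lambda$, and write $d_x$ for $\bigwedge_\nu d_{\nu,x_\nu}$. To the transversal constraints and the rules (\ref{r:p1}) and (\ref{r:p2}), add
\[
d_{\nu,0}\lor d_{\nu,1},\qquad s\to d_{\nu,e},\qquad s\land\only(a)\to a,\qquad\neg s\to\bot
\]
for all $\nu$, $e$ and $a\in V$. For each $x$ encoding $(i,z)$, add $d_x\to s$ if $g(z)=1$, and add $d_x\land a\to s$ for all $j$ and all $a\in V(i,j,m,\sigma)$ with $\sigma\neq z_j$.

A classical model $T$ consists of a transversal, with colour vector $y$ say, and all the new atoms. Suppose that $\langle H,T\rangle$ violates no rule. Then $H$ contains all markers and satisfies some $d_x$. If $y\in P_g$, one of the rules for this $x$ gives $s\in H$, and so $H=T$. If instead $g(z^i(y))=0$ for some $i$, let $x$ encode $(i,z^i(y))$. The markers and the atoms of $d_x$ then form a set $H\subsetneq T$ for which no rule is violated.
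\end{zproof}

\begin{corollary}\label{cor:sep}
Neither classical formulas nor disjunctive programs over $n$ atoms can in general be translated into non-disjunctive programs of polynomial size with the same projected models, even if double negation and $n^{o(1)}$ auxiliary atoms are allowed. Without auxiliary atoms, some inputs of length $n^{O(1)}$ need $n^{\Omega(\log n/\log\log n)}$ rules, even if heads of $n^{1-\varepsilon}$ atoms are allowed.
\end{corollary}
\begin{zproof}
Combine parts (1) and (2) of Proposition~\ref{prop:easy} with Corollaries~\ref{cor:quasi} and~\ref{cor:aux}.
\end{zproof}

Part (3) has a further consequence. Forgetting just $O(\log n)$ atoms from a program with binary heads can force quasi-polynomial size, if the heads are to stay short. For classical formulas, forgetting that many atoms costs only a polynomial factor.

\section{Literature and Related Work}

Interpolation for equilibrium logic was established in~\cite{GPV10,GPV11}, where the uniform case rests on the forgetting operator of Eiter and Wang~\cite{EW08}. Later work on forgetting is surveyed in~\cite{GKL23}. Wernhard~\cite{We26} gives constructions of Craig and uniform interpolants for the monotonic logic $\mathbf{HT}$.

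Comparing formalisms by the size of their representations is the programme of Gogic et al.~\cite{GKPS95}. The best-known lower bounds in this area are conditional. This is so for forgetting in classical formulas~\cite{LLM03}, for the elimination of disjunction~\cite{EFTW04}, and for the theorem of Lifschitz and Razborov~\cite{LR06} that normal programs have no polynomial translation into formulas over the same atoms, which assumes $\mathrm{P}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$. Corollary~\ref{cor:sep} concerns the direction opposite to theirs. For conjunctive normal forms, unconditional trade-offs between size and auxiliary variables are known~\cite{EKMS22}.

For normal programs with neither double negation nor auxiliary atoms, exponential bounds are easy. Suppose that the answer sets are all subsets of $V$ of size $|V|/2$. The first rule in a derivation of $M$ must then have $N(r)=V\smallsetminus M$, or another answer set would violate it. Such arguments break down once choice rules are admitted.

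For non-disjunctive programs with double negation, Shen and Zhao~\cite{SZ14} state an exponential lower bound for the family of subsets of $\{x_1,\dots,x_n\}$ of odd size. That statement is not correct. Let $\gap(i,j)$ be the conjunction of the literals $\neg x_l$ with $i<l<j$, and take the $O(n^3)$ rules
\[
\begin{array}{ll}
\gap(0,n+1)\to\bot, &\\[2pt]
\gap(0,i)\land\neg\neg x_i\to x_i, &\\[2pt]
x_i\land\gap(i,j)\land\neg\neg x_j\land\gap(j,l)\land\neg\neg x_l\to x_l\qquad & (i<j<l),\\[2pt]
x_l\land\gap(l,n+1)\land\neg\neg x_j\to x_j & (j<l).
\end{array}
\]
The classical models are the non-empty sets $T$. The second and third lines derive the first, third, fifth, \dots\ members of $T$. The last line derives all of $T$ once its last member has been derived, and derives nothing before that. So $T$ is an answer set iff $|T|$ is odd. The argument of~\cite{SZ14} proceeds by removing positive loops, and here the loops are essential. The separation of formulas from programs sought there does hold, by Corollary~\ref{cor:sep}, with a quasi-polynomial gap.

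Our proof borrows two ideas from circuit complexity. Composing a hard table with counters that survive a random restriction is due to Andreev~\cite{An87}, and the simplification of clauses under restriction is due to H\aa stad~\cite{Ha86}. Recent depth-three lower bounds~\cite{OAI26,LZ26} also combine restrictions with a count of short descriptions. Lower bounds for bounded-depth circuits do not apply directly to programs, as the example above shows. What makes these tools usable here is that sparse answer sets leave few cores (Lemmas~\ref{lem:thin} and~\ref{lem:core}), and that the minimality of a model can be certified with one rule for each core.

\section{Conclusions}

We have shown that the private atoms of a very simple program can be indispensable for a compact representation. Removing them can cost $n^{\Theta(\log n/\log\log n)}$ rules, even in the presence of negation in the head and of disjunctions of length $n^{1-\varepsilon}$. Among non-disjunctive programs, merely reducing their number to $n^{o(1)}$ can have superpolynomial cost. The results need no complexity assumption, and for the programs considered they are tight up to a polynomial.

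Three limitations remain. The table is obtained by a probabilistic argument, and we have no explicit choice for it. The bounds are quasi-polynomial, whereas complexity assumptions suggest a larger worst case over all programs. Finally, our programs become easy when heads are unrestricted, so a quasi-polynomial bound for that language would need a different family.

\end{document}
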